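# Overriding Expert Advice in Multi-Round Facility Location: Tight Coverage Guarantees for a Known Total Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Health facilities are upgraded over several years, and each year experts advise how many should go to each district. Trabelsi et al. let a solver override an $\alpha$ fraction of this advice. They prove that it retains a $1-e^{-\alpha\beta}$ fraction of the optimal coverage, where $\beta\le1$ is a second parameter. This guarantee does not improve when the advice is good.

We determine what any solver with the same override allowance can guarantee for general weighted coverage functions. We assume that the total budget is known, that advice arrives round by round, and that each round's allowance is an integer. Relative to the best allocation that obeys the advice, the optimal ratio is
$$\frac1{2-\alpha}\ \text{ with unlimited computation},\qquad 1-\frac{e^{-\alpha}}{2-\alpha}\ \text{ in polynomial time, unless NP = RP}.$$
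More generally, we find the pointwise best nondecreasing 1-Lipschitz guarantee as a function of advice quality, for both oblivious and adaptive advisers. One family of instances gives all the impossibility results, and one simple algorithm matches them.

**Keywords:** Health Facility Location, Expert Advice, Maximum Coverage, Online Algorithms, Lower Bounds

## 1 Introduction

Ethiopia plans to establish over 2,000 comprehensive health posts under a roadmap that runs until 2035 [5]. The overall target is set in advance, while budgets and district priorities are settled year by year. A planning algorithm must therefore make irreversible choices before it knows where the experts will want to build next.

Trabelsi, Xiong, Getnet, Verguet and Tambe [14] proposed a way to share these choices between experts and a solver. A language model turns advice into district quotas. A procedure called GuidedGreedy then selects sites, and may leave the quotas for about an $\alpha$ fraction of each round's facilities. Whatever the advice, it covers at least a $1-e^{-\alpha\beta}$ fraction of the optimum.

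That analysis gives no credit for the remaining $1-\alpha$ fraction of the facilities. At $\alpha=1/4$ it promises at most a fraction $0.222$ of the optimum, even if the quotas admit an optimal allocation. Simply obeying such quotas greedily would give $1/2$ [9]. It is therefore natural to ask what the right to override is worth.

We answer this question exactly when the total budget is known. The main difficulty is the lower bound. A solver can use overrides to repair earlier mistakes and to build in districts that have not yet been advised. A hard instance must limit the benefit of both, although the solver sees the entire coverage function from the start.

### 1.1 Process description

A *planner* receives the candidate sites, the coverage function and the total budget. In each round an *adviser* announces district quotas, and the planner opens facilities within its override allowance. We compare the final coverage with two values:

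- OPT, the best coverage for the total budget;
- ADV, the best coverage consistent with all the quotas.

The ratio $\rho=\mathrm{ADV}/\mathrm{OPT}$ measures the quality of the advice.

### 1.2 Contributions

All results assume integral override allowances. The first three concern a known total budget.

▷ *Optimal ratios.* The best ratio to ADV is $1/(2-\alpha)$ with unlimited computation. In polynomial time it is $1-e^{-\alpha}/(2-\alpha)$, unless NP = RP. The best earlier polynomial-time bound that we know of is $\max\{1/2,1-e^{-\alpha}\}$ [9, 14].

▷ *Optimal dependence on advice quality.* Among nondecreasing 1-Lipschitz functions of $\rho$, we identify the best guarantee. For $0<\alpha<1$ and $0<\rho<1$, it is strictly smaller when the adviser can see earlier allocations, as the language model of [14] can.

▷ *A matching algorithm.* The algorithm ReserveGreedy attains all these bounds. In contrast, GuidedGreedy has ratio at most $1/2$ to ADV for every $\alpha<1/2$ and every $\beta$.

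▷ *Unknown total budget.* A small change to GuidedGreedy beats $1/2$ after every round, for every $\alpha>0$. We do not show that this last guarantee is optimal.

## 2 Related Works

### 2.1 Health facility location

Our model follows the multi-round setting of [14]. Choo et al. [5] study proportional district quotas under an online budget and obtain a $1/2$-approximation without overrides. They also improve an expert's proposed set of sites within a single round. Here the advice specifies only district counts, and most of it is binding.

### 2.2 Submodular maximization with online constraints

Greedy selection gives $1-1/e$ under a cardinality constraint [13], and Feige [7] showed that improving this is NP-hard. If all quotas are known at the start, $1-1/e$ is achievable without overrides [1, 4]. If they arrive online, greedy gives $1/2$ [9], and slightly more when they arrive in random order [3].

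The closest lower bound is due to Kapralov, Post and Vondrák [11]. They prove that $1/2$ is optimal for online welfare maximization with coverage valuations unless NP = RP. This is the counterpart of our case $\alpha=0$. We borrow their idea of combining Feige's instances with the random drop-outs of Karp, Vazirani and Vazirani [12], and their use of a tangent bound. Hiding one random choice in each phase also appears in [8]. Our new ingredient is a population with overlapping generations, which leaves overrides no especially profitable target.

### 2.3 Advice and unknown budgets

Tight trade-offs between following and distrusting advice are known for problems such as two-stage matching [10]. There, the algorithm is free to disregard the advice. Our randomized algorithm chooses a set that remains useful in union with an unknown set, a requirement related to the addition-robustness of Dütting et al. [6]. With an unknown budget and $\alpha=1$, competing with OPT is incremental submodular maximization, studied recently in [2].

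## 3 Settings and Problem Formulation

### 3.1 Settings

The candidate cells $V=T_1\uplus\dots\uplus T_r$ are divided into nonempty districts. The *district allocation* $h(S)$ of $S\subseteq V$ has entries $h_j(S)=|S\cap T_j|$.

**Coverage function.** Each cell covers an explicitly listed subset of a finite population with rational weights $w_c\ge0$, and
$$f(S)=\sum_{c\in\mathrm{covered}(S)}w_c .$$
No geometric structure is assumed. We write $f(x\mid S)=f(S\cup\{x\})-f(S)$ and $a^+=\max\{a,0\}$.

**Rounds and overrides.** Fix a rational $\alpha\in[0,1]$. The planner knows $f$, the districts and the total budget $b$. In round $\ell$ the adviser reveals quotas $d^\ell\in\mathbb N^r$ with sum $b_\ell$, where $\sum_\ell b_\ell=b$. **Throughout, every $\alpha b_\ell$ is an integer.** The planner irrevocably opens a set $S^\ell$ with
$$|S^\ell|\le b_\ell,\qquad \sum_j\big(h_j(S^\ell)-d^\ell_j\big)^+\le\alpha b_\ell. \tag{1}$$
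Selecting a cell again is allowed and adds no coverage. The final allocation is $S=\bigcup_\ell S^\ell$.

An *oblivious* adviser fixes all quotas beforehand. An *adaptive* adviser may look at the planner's earlier selections.

### 3.2 Problem formulation

Define
$$\mathrm{OPT}=\max_{|O|\le b}f(O),\qquad \mathrm{ADV}=\max_{h(O)\le\sum_\ell d^\ell}f(O),\qquad \rho=\frac{\mathrm{ADV}}{\mathrm{OPT}},$$
where we assume $\mathrm{OPT}>0$.

**The guarantee problem.** A *guarantee* is a nondecreasing 1-Lipschitz function $\Gamma:[0,1]\to[0,1]$. A planner *attains* $\Gamma$ against a class of advisers if
$$\mathbb E[f(S)]\ge \mathbb E[\Gamma(\rho)]\cdot\mathrm{OPT}$$
for every instance and every adviser in the class. We seek the largest attainable guarantee.

The Lipschitz condition says that one more person coverable under the advice raises the promised coverage by at most one person. It allows both constant guarantees, such as that of [14], and competitive ratios to ADV.

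We use the abbreviations
$$\sigma=1-\alpha,\qquad \kappa=\frac1{2-\alpha},\qquad \theta=1-\kappa=\frac{1-\alpha}{2-\alpha}.$$

## 4 Proposed Method

### 4.1 Algorithm overview

ReserveGreedy decides how it will spend its overrides before it hears any advice.

**Step 1: Choose a reserve.** Form a list $Y$ of $\alpha b$ cells by one of four rules.

| | Unlimited computation | Polynomial time |
|---|---|---|
| Deterministic | The best $\alpha b$ cells | The first $\alpha b$ greedy cells |
| Randomized | $\alpha b$ uniformly random entries, without replacement, of an optimal list of $b$ cells | $\alpha b$ independent samples from $p/b$ |

Here $(p,z)$ is an optimal solution of the standard relaxation
$$\max\sum_c w_cz_c\quad\text{s.t.}\quad 0\le z_c\le1,\quad z_c\le\sum_{x\text{ covers }c}p_x,\quad p\ge0,\quad\sum_xp_x=b. \tag{2}$$

**Step 2: Release the reserve.** In round $\ell$, open the next $\alpha b_\ell$ cells of $Y$. They are not charged to the quotas.

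**Step 3: Follow the advice.** Spend the rest of the round on *quota steps*. A quota step on a set $A$ finds a cell $x$ maximizing $f(x\mid A)$ among districts with positive remaining quota. It adds $x$ to $A$ and lowers that quota by one. These steps treat the entire reserve as already open.

> **Algorithm 1: ReserveGreedy**
>
> 1. Choose the reserve $Y$ and set $A\gets Y$.
> 2. In each round $\ell$:
>    - Receive $d^\ell$.
>    - Open the next $\alpha b_\ell$ cells of $Y$.
>    - Make $\sigma b_\ell$ quota steps on $A$ with quotas $d^\ell$, and open the selected cells.

The cells from quota steps respect $d^\ell$, so (1) holds.

### 4.2 Theoretical guarantee

For $\gamma\in[0,1]$, define
$$\Gamma^{\rm ad}_\gamma(\rho)=\gamma+\theta\,(\rho-\gamma)^+,\qquad \Gamma^{\rm ob}_\gamma(\rho)=\gamma+\theta\,(1-\gamma)\rho .$$
The next two theorems concern the model of Section 3, with known $b$. Their proofs are in the Appendix.

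**Theorem 1.** *Let $\gamma=\alpha$ for unlimited computation and $\gamma=1-e^{-\alpha}$ for polynomial time. With the deterministic reserve, Algorithm 1 attains $\Gamma^{\rm ad}_\gamma$ against adaptive advisers. With the randomized reserve, it attains $\Gamma^{\rm ob}_\gamma$ against oblivious advisers.*

Our main result is that none of these four guarantees can be improved at any point.

**Theorem 2.** *Consider a possibly randomized planner. It may be told all round budgets in advance and be allowed $\alpha b_\ell+1$ overrides in round $\ell$. Let $\Gamma$ be a nondecreasing 1-Lipschitz guarantee, and let $\gamma=\alpha$.*

1. *If the planner attains $\Gamma$ against adaptive advisers, then $\Gamma\le\Gamma^{\rm ad}_\gamma$ on $[0,1]$.*
2. *If it attains $\Gamma$ against oblivious advisers, then $\Gamma\le\Gamma^{\rm ob}_\gamma$ on $[0,1]$.*

*If the planner runs in polynomial time and $\mathrm{NP}\ne\mathrm{RP}$, both statements hold with $\gamma=1-e^{-\alpha}$.*

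The extra override ensures that the theorem includes GuidedGreedy for every $\beta$, with its counters read per round as in the analysis of [14].

**Corollary.** *For known $b$ and either type of adviser, the largest $a\in[0,1]$ for which a planner can ensure $\mathbb E f(S)\ge a\,\mathbb E[\mathrm{ADV}]$ is $1/(2-\alpha)$. For polynomial-time planners it is $1-e^{-\alpha}/(2-\alpha)$, unless NP = RP.*

*Proof.* Both curves equal $a^*=1-\kappa(1-\gamma)$ at $\rho=1$. Both are at least $\kappa\gamma+\theta\rho\ge a^*\rho$, so Theorem 1 gives ratio $a^*$. Theorem 2 applied to $\Gamma(\rho)=a\rho$ gives $a\le a^*$. ∎

**Remark 1.** With the greedy reserve, the first $\alpha b'$ greedy cells are open whenever the completed rounds have total budget $b'$. Algorithm 1 thus also keeps the $1-e^{-\alpha}$ guarantee of [14] after every intermediate round.

**An Example.** GuidedGreedy can exhaust its discretionary steps without overriding anything. Take $\alpha<1/2$ and one round with $b=2n$ and quotas $(n,n)$. For $i\in[n]$, there are villages $P_i,Q_i$ of weight 1 and a hamlet $R_i$ of weight $\epsilon$. District 1 has a cell covering $\{P_i,R_i\}$ and a cell covering $Q_i$. District 2 has a cell covering $P_i$.

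For any $\beta$, GuidedGreedy first takes the $n$ cells $\{P_i,R_i\}$, which uses up district 1's quota. Since $n>\alpha b$, it must then build in district 2, where it gains nothing. Its coverage is $(1+\epsilon)n$, whereas $\mathrm{ADV}\ge2n$.

### 4.3 Supporting an unknown total budget

If $b$ is unknown, Theorem 2 still applies, but the reserve cannot be fixed in advance. Consider the following change to GuidedGreedy. In round $\ell$, first make $\alpha b_\ell$ unrestricted greedy steps *without charging them to the quotas*. Then make $\sigma b_\ell$ quota steps on the set of open cells.

**Theorem 3.** *Assume every $\alpha b_\ell$ is an integer, and let $\eta=2/(1+\sqrt{3-2\alpha})$. After every round, against any adviser, this algorithm satisfies*
$$f(S)\ge(1-e^{-\alpha})\,\mathrm{OPT}\qquad\text{and}\qquad f(S)\ge\Big(1-\frac{e^{-\alpha\eta}}{2-\alpha}\Big)\mathrm{ADV},$$
*where OPT and ADV refer to the rounds completed so far.*

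## 5 Hard Instances

In the instances of [11], groups that drop out early remain almost uncovered. A planner with overrides could return to exactly those groups. We instead let new people enter in every round, so that a site serves a mixture of generations. The planner then cannot isolate the poorly covered people, even in hindsight.

### 5.1 Construction

Fix an integer $K\ge2$ and a rational $\phi\in[0,1]$. Put $\epsilon=1/K$ and $t=K^2$. Take the complete $K$-ary tree of depth $t$, let $M$ be its number of non-root nodes, and put $\delta=\epsilon/M$. A node $v$ has depth $|v|$, and $v_i$ denotes its ancestor at depth $i$.

**Gadgets.** A *gadget* is a triple $(U,\mathcal F,k)$ in which $k\ge K$, $\alpha k$ is an integer, and $\mathcal F$ is a family of subsets of $U$, each of size $|U|/k$.

- It is *exact* if some $k$ of its sets partition $U$.
- It is *diffuse* if, for every $n$, any $n$ of its sets cover at most a $1-e^{-n/k}+\delta$ fraction of $U$.

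The *singleton gadget* consists of the $k$ singletons of $U=[k]$. It is exact.

Given a gadget, the instance has $t$ rounds of budget $k$, so $b=tk$.

**Main population.** This is a finite probability space. A person has the following independent coordinates:

- a birth round $s$, uniform in $[t]$;
- for each non-root node $v$, a mark $\xi_v\in\{0,1\}$ with $\Pr[\xi_v=1]=\epsilon$;
- for each non-root node $v$, a label $u_v$, uniform in $U$.

The *block* of $v$ consists of the people whose first mark equal to 1 on the way to $v$, counting from birth, is at $v$:
$$B_v=\{\,s\le|v|,\ \ \xi_{v_i}=0\text{ for }s\le i<|v|,\ \ \xi_v=1\,\}.$$

**Background population.** This is $[t]\times U$ with the uniform measure. A *tag* is either a pair $(i,F)\in[t]\times\mathcal F$, which covers $\{i\}\times F$, or the empty tag $\bot$.

**Cells and districts.** There is a cell $(v,F,\tau)$ for every non-root node $v$, set $F\in\mathcal F$ and tag $\tau$. It covers $B_v\cap\{u_v\in F\}$ in the main population and the set of $\tau$ in the background. Let $f_1$ and $f_2$ be the covered fractions of the two populations, and set
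$$f=\phi f_1+(1-\phi)f_2 .$$
For an internal node $v'$ and a tag $\tau$, district $T_{v',\tau}$ contains the cells $(v,F,\tau)$ in which $v$ is a child of $v'$. For fixed $K$, the instance has size polynomial in the gadget.

### 5.2 Advisers

Choose a uniformly random root-to-leaf path $\pi_0,\dots,\pi_t$, hidden from the planner.

- The **plain adviser** assigns all $k$ units of round $\ell$ to $T_{\pi_{\ell-1},\bot}$. It is oblivious.
- The **echo adviser** assigns one unit to $T_{\pi_{\ell-1},\tau}$ for each nonempty tag $\tau$ that the planner first used in round $\ell-1$. The remaining units go to $T_{\pi_{\ell-1},\bot}$. It is adaptive, but needs only the planner's district allocations.

In hindsight, round $\ell$ should be spent on $B_{\pi_\ell}$. During that round, however, the planner cannot distinguish $\pi_\ell$ from its siblings, which we call *decoys*. The echo adviser also raises ADV by recommending background coverage that the planner already has.

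### 5.3 Summary of findings

The table gives ratios to ADV, rounded to three decimals.

| $\alpha$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Earlier polynomial-time bounds [9, 14] | 0.500 | 0.500 | 0.500 | 0.528 | 0.632 |
| Polynomial time, $b$ unknown (Theorem 3) | 0.500 | 0.529 | 0.559 | 0.592 | 0.632 |
| Polynomial time, $b$ known (optimal unless NP = RP) | 0.500 | 0.555 | 0.596 | 0.622 | 0.632 |
| Unlimited computation, $b$ known (optimal) | 0.500 | 0.571 | 0.667 | 0.800 | 1.000 |

For every $\alpha<1$, the optimal polynomial-time ratio is below $1-1/e$, because $e^{-\alpha}/(2-\alpha)=e^{-1}e^{\sigma}/(1+\sigma)>e^{-1}$. For this benchmark, a partial right to override never fully replaces knowing the quotas in advance.

## 6 Conclusions

For general coverage functions and a known total budget, we determined how far the guarantee of [14] can be improved under the same override allowance. The optimal planner fixes its overrides first and follows the advice around them.

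Two questions remain open. The first is the optimal polynomial-time ratio for an unknown total budget, which lies between the two middle rows of the table unless NP = RP. The second is whether few rounds or real travel-time geometry permit more, since our hard instances use many rounds and abstract coverage sets.

## Appendix A: Proofs of Theorems 1 and 3

We first adapt the greedy argument of [9] to a round in which only part of the quota is spent.

**Lemma 1.** *Suppose that the $\sigma b_\ell$ quota steps of round $\ell$ extend $A$ to $A'$. If $h(O)\le d^\ell$ and $A'\subseteq S$, then*
$$f(A')-f(A)\ge\sigma\sum_{o\in O}f(o\mid S).$$

*Proof.* Assume $\sigma b_\ell>0$, since otherwise the claim is trivial. Let $G=f(A')-f(A)$. The gains of successive steps do not increase, so the last gain is at most $G/(\sigma b_\ell)$.

View the quotas as $b_\ell$ slots, and give each $o\in O$ its own slot in its district. If some step used that slot, then $o$ was available at that step, and $f(o\mid S)$ is at most its gain. If the slot was never used, then $o$ was available at the last step. There are $\alpha b_\ell$ unused slots, so
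$$\sum_{o\in O}f(o\mid S)\le G+\alpha b_\ell\frac{G}{\sigma b_\ell}=\frac G\sigma.\qquad∎$$

**Lemma 2.** *If $O$ attains ADV, the output of Algorithm 1 satisfies $f(S)\ge\kappa f(Y)+\theta f(Y\cup O)$.*

*Proof.* Split $O$ into sets $O^\ell$ with $h(O^\ell)\le d^\ell$. The set $A$ starts as $Y$ and ends as $S$. Summing Lemma 1 over the rounds and using submodularity gives
$$f(S)-f(Y)\ge\sigma\sum_{o\in O}f(o\mid S)\ge\sigma\big(f(Y\cup O)-f(S)\big).$$
Rearrange and divide by $1+\sigma$. ∎

**Proof of Theorem 1.** *Deterministic reserves.* We claim that $f(Y)\ge\gamma\,\mathrm{OPT}$. If an optimal list of $b$ cells is ordered greedily, its gains do not increase, so its first $\alpha b$ cells have value at least $\alpha\,\mathrm{OPT}$. This handles unlimited computation. An unrestricted greedy step closes at least a $1/b$ fraction of the gap to OPT, so $\alpha b$ such steps give at least $(1-e^{-\alpha})\mathrm{OPT}$.

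Since $f(Y\cup O)\ge\max\{f(Y),\mathrm{ADV}\}$, Lemma 2 gives, in every run,
$$f(S)/\mathrm{OPT}\ge\kappa\gamma+\theta\max\{\gamma,\rho\}=\Gamma^{\rm ad}_\gamma(\rho).$$

*Randomized reserves.* In both cases there are numbers $z_c\in[0,1]$ with $\sum_cw_cz_c\ge\mathrm{OPT}$ such that $Y$ covers $c$ with probability at least $\gamma z_c$. With unlimited computation, let $z$ indicate the people covered by the optimal list. In polynomial time, take $z$ from (2). The probability is then at least
$$1-(1-z_c/b)^{\alpha b}\ge1-e^{-\alpha z_c}\ge(1-e^{-\alpha})z_c.$$

In particular $\mathbb Ef(Y)\ge\gamma\,\mathrm{OPT}$. For oblivious advice, $O$ does not depend on $Y$, so
$$\mathbb Ef(Y\cup O)\ge f(O)+\gamma\sum_{c\notin\mathrm{covered}(O)}w_cz_c\ge\gamma\,\mathrm{OPT}+(1-\gamma)\mathrm{ADV}.$$
Lemma 2 now gives $\mathbb Ef(S)\ge\gamma\,\mathrm{OPT}+\theta(1-\gamma)\mathrm{ADV}$. ∎

**Proof of Theorem 3.** Stop after any round, with total budget $b$ and allocation $S$. Each of the $\alpha b$ unrestricted steps closes at least a $1/b$ fraction of the gap to OPT. This proves the first bound, as in [14].

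For the second, let $O=\biguplus_\ell O^\ell$ attain ADV, with $h(O^\ell)\le d^\ell$. Define
$$\lambda=\max_xf(x\mid S),\qquad \mu_\ell=\sum_{o\in O^\ell}f(o\mid S)\le\lambda b_\ell.$$
Let $R$ denote ADV minus the current coverage, and let $R^*$ be its final value. Then $\sum_\ell\mu_\ell\ge R^*$.

An unrestricted step gains at least $\max\{R/b,\lambda\}$. Give the $j$-th such step the weight $\psi_j=\min\{1,(\alpha\eta b-j+1)^+\}$. These weights sum to $\alpha\eta b$. The step replaces $R$ by at most
$$(1-\psi_j/b)R-(1-\psi_j)\lambda.$$
By Lemma 1, the quota steps of round $\ell$ lower $R$ by at least $\sigma\mu_\ell$. Unrolling these inequalities produces three kinds of terms.

- The initial value ADV is multiplied by at most $e^{-\alpha\eta}$.
- If $\psi_j<1$, all later weights vanish. The subtracted multiples of $\lambda$ therefore total $\alpha(1-\eta)b\lambda$.
- The subtracted term $\sigma\mu_\ell$ is multiplied by at least $1-\alpha(\eta-x_\ell)^+$, where $x_\ell=(b_1+\dots+b_\ell)/b$.

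Moreover, $\sum_\ell b_\ell(\eta-x_\ell)^+\le b\int_0^1(\eta-x)^+dx=b\eta^2/2$. Hence
$$R^*\le e^{-\alpha\eta}\mathrm{ADV}-\sigma R^*+\alpha b\lambda\Big(\frac{\sigma\eta^2}{2}-(1-\eta)\Big).$$
The last bracket is zero by the choice of $\eta$. Thus $R^*\le\kappa e^{-\alpha\eta}\mathrm{ADV}$. ∎

## Appendix B: Proof of Theorem 2

We first state the hardness result that we need. We then bound every planner's coverage on singleton and diffuse gadgets. Finally, we compare that bound with what a guarantee forces on exact gadgets.

We use Feige's theorem [7] in the form recorded in [11, Section 2]. For all fixed $c_0,\delta'>0$, given an integer $k$ and a family of equal-size subsets of $U$, it is NP-hard to distinguish the following cases.

- **Yes:** some $k$ of the sets partition $U$.
- **No:** any $n\le c_0k$ of the sets cover at most a $1-(1-1/k)^n+\delta'$ fraction of $U$.

**Lemma 3.** *Fix $K$. If a bounded-error polynomial-time algorithm distinguishes exact gadgets from diffuse gadgets, then NP = RP.*

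*Proof.* Take $c_0=\ln(1/\delta)$ and $\delta'=\delta/2$. Instances with $k<c_0/\delta$ can be decided by enumeration. Instances whose sets do not have size $|U|/k$ can be rejected.

Consider a remaining No instance. For $n\le c_0k$,
$$e^{-n/k}-(1-1/k)^n\le n/(2k^2)\le\delta/2.$$
For $n>c_0k$, we have $1-e^{-n/k}+\delta\ge1$. The diffuse bound therefore holds for all $n$.

Taking a constant number of disjoint copies makes $k\ge K$ and $\alpha k$ integral. This preserves exactness, and it preserves the diffuse bound by concavity of $1-e^{-x}$. The assumed algorithm thus gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies NP = RP. ∎

The analysis rests on the following quantity.

**Definition (lifetime).** Fix the path $\pi$. For the analysis only, extend $\xi_{\pi_1},\dots,\xi_{\pi_t}$ to an infinite sequence of independent marks. A person's *lifetime* $N$ is the number of zeros before the first 1 in this sequence, starting at position $s$.

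Thus $\Pr[N=n]=\epsilon(1-\epsilon)^n$, independently of $s$. We write $\langle\cdot\rangle$ for an average over people and auxiliary variables, and keep $\mathbb E$ for the randomness of the planner and of $\pi$. Put
$$q=e^{-\sigma\epsilon},\qquad m=\langle q^N\rangle=\frac{\epsilon}{1-(1-\epsilon)q}.$$
We have $1/m=1+(1-\epsilon)(1-q)/\epsilon$, which lies in $[1+\sigma-2\epsilon,\,1+\sigma]$. Together with $m,\kappa\le1$ and the identity $\sum_nnx^n=x/(1-x)^2$, this gives
$$\kappa\le m\le\kappa+2\epsilon,\qquad \epsilon\langle Nq^N\rangle=(1-\epsilon)q\,m^2=m^2-\epsilon m. \tag{3}$$

One can think of $q^N$ as the chance that a person is missed by the facilities built at decoys. The next lemma bounds this weight in every block at once: past, future, or off the path.

**Lemma 4.** *For every $\pi$ and every non-root node $v$, we have $\Pr[B_v]\le1/t$ and $\langle q^N\mathbf 1_{B_v}\rangle\le m/t$. If $v$ is a decoy, then $\langle q^N\mathbf 1_{B_v}\rangle\le m^2/t$.*

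*Proof.* For $0\le n<|v|$, the event $B_v\cap\{s=|v|-n\}$ has probability $\epsilon(1-\epsilon)^n/t$. Summing over $n$ gives $\Pr[B_v]\le1/t$. Now condition on this event.

*Case (i): $v$ lies on $\pi$.* Then $N=n$, and $\sum_n\epsilon(1-\epsilon)^nq^n/t\le m/t$.

*Case (ii): $v$ does not lie on $\pi$.* Let $j$ be the depth of its last ancestor on $\pi$. The conditioning forces the marks of $\pi$ at depths $s,\dots,j$ to be zero, and says nothing about its later marks. The conditional average of $q^N$ is therefore $q^{(j-s+1)^+}m\le m$. Summing over $n$ gives at most $m/t$.

For a decoy, $j=|v|-1$, so the conditional average is $q^nm$. The sum is then at most $m^2/t$. ∎

From now on, the planner faces either adviser and may make $\alpha k+1$ overrides per round. In particular, each $S^\ell$ has at most $\alpha k+1$ cells in districts of quota zero.

**Lemma 5.** *Each $S^\ell$ can be split into $X^\ell$, $Y^\ell$ and $Z^\ell$ such that:*

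- *$X^\ell$ has at most $\sigma k$ cells, all at decoys of depth $\ell$;*
- *$|Y^\ell|\le\alpha k$;*
- *$\mathbb E f_1(\bigcup_\ell Z^\ell)\le2\epsilon$.*

*Proof.* Let $L_\ell$ count the cells of $S^\ell$ at the node $\pi_\ell$. The set $S^\ell$ is determined by $\pi_{\ell-1}$ and the planner's coins. Given these, $\pi_\ell$ is a uniformly random child of $\pi_{\ell-1}$. Hence $\mathbb EL_\ell\le k/K$.

If $S^\ell$ has at least $\sigma k$ cells at decoys of depth $\ell$, put $\sigma k$ of them in $X^\ell$ and all other cells in $Y^\ell$. Otherwise put all of them in $X^\ell$. Each remaining cell is at $\pi_\ell$ or in a district of quota zero. After placing up to $\alpha k$ of these in $Y^\ell$, at most $L_\ell+1$ are left for $Z^\ell$.

By Lemma 4, a single cell has $f_1$-value at most $1/(tk)$. So $\mathbb Ef_1(\bigcup_\ell Z^\ell)\le1/K+1/k\le2\epsilon$. ∎

**Lemma 6.** *Let $\gamma=\alpha$ for the singleton gadget and $\gamma=1-e^{-\alpha}$ for a diffuse gadget. Then*
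$$\mathbb Ef_1(S)\le1-\kappa(1-\gamma)+5\epsilon,$$
*and $f_2(S)\le\gamma+2\epsilon$ in every run.*

*Proof.* A nonempty tag used for the first time lies in a district of quota zero. So $S$ has at most $t(\alpha k+1)$ distinct nonempty tags. For singletons, this gives $f_2(S)\le\alpha+1/k$. For a diffuse gadget, concavity over the $t$ copies of $U$ gives $f_2(S)\le1-e^{-\alpha-1/k}+\delta$. Both bounds are at most $\gamma+2\epsilon$.

For $f_1$, fix $\pi$ and the planner's coins, and let $X=\bigcup_\ell X^\ell$ and $Y=\bigcup_\ell Y^\ell$. By Lemma 5 and subadditivity, it suffices to prove
$$f_1(X\cup Y)\le1-\kappa(1-\gamma)+3\epsilon. \tag{4}$$

*Case (i): the singleton gadget.* Tags do not affect $f_1$, so regard cells as pairs $(v,i)$ with $i\in[k]$. Enlarge each $X^\ell$ to exactly $\sigma k$ distinct pairs at decoys of depth $\ell$.

Let $H_\ell$ be the event that $\xi_v=1$ and $u_v=i$ for some $(v,i)\in X^\ell$. If $n_v$ of these pairs lie at $v$, then
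$$1-\sigma\epsilon\le\Pr[\text{not }H_\ell]=\prod_v(1-\epsilon n_v/k)\le q.$$
For $\ell>t$, let $H_\ell$ be auxiliary independent events of probability $\sigma\epsilon$. The events $H_\ell$ are independent of one another, of $s$, and of the marks along $\pi$.

A person in the block of a depth-$\ell$ decoy has $s\le\ell\le s+N$. Everyone covered by $X$ therefore lies in $C=\bigcup_{\ell=s}^{s+N}H_\ell$. Moreover,
$$1-\Pr[C]\ge\big\langle(1-\sigma\epsilon)^{N+1}\big\rangle=\frac{1-\sigma\epsilon}{1+\sigma-\sigma\epsilon}\ge\kappa-\epsilon.$$

Now take $(v,i)\in Y$, which covers $E=B_v\cap\{u_v=i\}$. The path from the root to $v$ contains at most one decoy. So all but at most one of the events $H_\ell$ are jointly independent of $(s,N,\mathbf 1_E)$. Avoiding $C$ requires at least $N$ of these independent events to fail. By Lemma 4,
$$\Pr[E\setminus C]\le\langle q^N\mathbf 1_E\rangle=\frac1k\langle q^N\mathbf 1_{B_v}\rangle\le\frac mb.$$
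Since $|Y|\le\alpha b$, we obtain $f_1(X\cup Y)\le1-\kappa+\epsilon+\alpha m$. With (3), this proves (4).

*Case (ii): a diffuse gadget.* Let $n_v$ count the cells of $X\cup Y$ at $v$. Define a person's *load* as $z=\frac1k\sum_vn_v\mathbf 1_{B_v}$.

Condition on $s$ and all marks. This determines the blocks containing the person and leaves the labels independent and uniform. At each such block $B_v$, the person is missed with probability at least $e^{-n_v/k}-\delta$. Multiplying over at most $M$ nodes, the person is missed altogether with probability at least $e^{-z}-M\delta$. Thus
$$f_1(X\cup Y)\le1-\langle e^{-z}\rangle+\epsilon.$$

Take the tangent of $e^{-z}$ at $z_0=\alpha+\sigma\epsilon N$:
$$e^{-z}\ge e^{-\alpha}q^N\big(1-(z-z_0)\big).$$
Lemma 4, with $|X|\le\sigma b$ and $|Y|\le\alpha b$, gives $\langle q^Nz\rangle\le\sigma m^2+\alpha m$. By (3), $\langle q^Nz_0\rangle=\alpha m+\sigma m^2-\sigma\epsilon m$. Hence $\langle q^N(z-z_0)\rangle\le\epsilon$, and
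$$\langle e^{-z}\rangle\ge e^{-\alpha}(m-\epsilon)\ge\kappa e^{-\alpha}-\epsilon.$$
This proves (4). ∎

Against the echo adviser, a planner could lower ADV by covering little of the background. To account for this, define
$$D=\phi f_1(S)+(1-\phi)\max\{f_2(S),\gamma\}=f(S)+(1-\phi)\big(\gamma-f_2(S)\big)^+ .$$
Under the hypotheses of Lemma 6,
$$\mathbb ED\le g+5\epsilon,\qquad\text{where } g=\gamma+\theta(1-\gamma)\phi. \tag{5}$$

**Lemma 7.** *Let the gadget be exact and let $\gamma\in[0,1]$. Put $\rho_0=\phi$ for the plain adviser and $\rho_0=\phi+(1-\phi)\gamma$ for the echo adviser. If the planner attains $\Gamma$ against that adviser, then $\mathbb ED\ge\Gamma(\rho_0)-2\epsilon$.*

*Proof.* Let $F_1,\dots,F_k$ partition $U$. Whatever their tags, the $b$ cells $(\pi_\ell,F_i,\cdot)$ cover $\bigcup_\ell B_{\pi_\ell}$. They miss only the people whose marks along $\pi$ are all zero from birth to depth $t$. These have measure
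$$\frac1t\sum_{j=1}^t(1-\epsilon)^j\le\frac1{\epsilon t}=\epsilon.$$
With the tags $(\ell,F_i)$, these cells also cover the entire background. Hence $1-\epsilon\le\mathrm{OPT}\le1$, and so $\rho\ge\mathrm{ADV}$.

If instead we give these cells the tags advised in each round, they obey the quotas. For the plain adviser, this shows $\mathrm{ADV}\ge\phi-\epsilon$. For the echo adviser, they carry every nonempty tag that the planner used before round $t$. The tags of round $t$ cover at most a fraction $1/t\le\epsilon$ of the background, so $\mathrm{ADV}\ge\phi+(1-\phi)f_2(S)-\epsilon$.

In both cases $\rho\ge\rho_0-\epsilon-(D-f(S))$. Since $\Gamma$ is nondecreasing and 1-Lipschitz,
$$\Gamma(\rho)\ge\Gamma(\rho_0)-\epsilon-(D-f(S)).$$
The guarantee gives $\mathbb Ef(S)\ge(1-\epsilon)\mathbb E\Gamma(\rho)\ge\mathbb E\Gamma(\rho)-\epsilon$. Combining the last two inequalities proves the claim. ∎

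**Proof of Theorem 2.** Use the echo adviser for part 1 and the plain adviser for part 2. Fix a rational $\phi$. We show that $\Gamma(\rho_0)\le g$.

*Unlimited computation.* Take $\gamma=\alpha$ and the singleton gadget. Both (5) and Lemma 7 apply, so $\Gamma(\rho_0)\le g+7\epsilon$. Let $K\to\infty$.

*Polynomial time.* Take $\gamma=1-e^{-\alpha}$, and suppose that $\Gamma(\rho_0)>g$. Fix $K$ such that $\Gamma(\rho_0)>g+8\epsilon$. Given a gadget, we can build the instance, simulate the planner and the adviser, and compute $D\in[0,1]$ to within $\epsilon/10$, all in polynomial time.

By Lemma 7, $\mathbb ED>g+6\epsilon$ on exact gadgets. By (5), $\mathbb ED\le g+5\epsilon$ on diffuse gadgets. Averaging $O(\epsilon^{-2})$ independent runs distinguishes the two cases with bounded error. Lemma 3 then gives NP = RP, contrary to assumption.

It remains to let $\phi$ range over the rationals in $[0,1]$. For the plain adviser, $g=\Gamma^{\rm ob}_\gamma(\rho_0)$, and the values $\rho_0$ are dense in $[0,1]$. For the echo adviser, $\rho_0-\gamma=(1-\gamma)\phi$, so $g=\Gamma^{\rm ad}_\gamma(\rho_0)$, and the values $\rho_0$ are dense in $[\gamma,1]$. Continuity extends the two bounds to these intervals. Finally, in part 1, for $\rho<\gamma$, monotonicity gives $\Gamma(\rho)\le\Gamma(\gamma)\le\gamma=\Gamma^{\rm ad}_\gamma(\rho)$. ∎
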